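# On the number of waves at a single node in SIR epidemic models with reciprocal contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infection curve of a single node in the deterministic network SIR model. Contacts are assumed to be reciprocal, while the graph and the rank of the interaction matrix are arbitrary. Let $N$ be such that every node holds at least a share $1/N$ of the population and has total contact rate at most $N$ times the recovery rate. First, we prove that, $t$ infectious periods after the prevalence at a node has reached $1/N$, its local reproduction number is at most $1+O(\log(N+t)/t)$ whenever its prevalence is at least $1/N$. Then we deduce that every node has $O(\log^2N)$ waves, a wave being a rise and a fall by a factor of two with peak at least $2/N$. Both bounds extend, with an explicit correction, to a class of monotone local feedbacks. Finally, we show that the order $\log^2N$ is attained by subcritical networks with bounded contact rates and no feedback. Without reciprocity, the largest number of waves is of order $N$.

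## I. Introduction

During the COVID-19 pandemic, many regions went through several waves of infection. This raised the question of which features of an epidemic model can produce repeated waves in the same place. The scalar SIR model [1] cannot. Its reproduction number decreases, so its infection curve has a single peak. This remains true for wide classes of state-dependent contact rates [2], [3].

The question is harder when several subpopulations interact on a graph. A spectral reproduction number still governs certain weighted averages of the infected fractions [4]. However, as Alutto, Como and Fagnani point out in [3], this gives no information on individual nodes. They explore node curves under two feedback laws by simulation and leave the network theory open. Further work has shown that:

- two homogeneously mixing subpopulations suffice to produce a second peak [5];
- for interaction matrices of rank one, each node curve changes monotonicity at most twice [6], and a suitable aggregate curve is unimodal even under a class of feedbacks [7];
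- multiple peaks occur in nonlocal models [8], and in simulations with higher rank [6] or spatial structure [9].

We know of no earlier bound on the number of waves at a node that covers arbitrary rank, apart from the trivial one obtained by counting infections.

In this paper we determine the largest number of such waves, up to a constant factor, for networks with *reciprocal* contacts. Reciprocity means that subpopulation $i$ has as many contacts in total with $j$ as $j$ has with $i$. It holds for symmetric matrices and, with suitable population weights, for all positive matrices of rank one. The size of the network enters only through one parameter $N$, which can be thought of as the total population. Population shares are at least $1/N$, contact rates are at most $N$ times the recovery rate, and prevalences below $1/N$ are disregarded.

The paper makes three contributions. In Section II we prove a threshold theorem for single nodes: once the epidemic has reached a node, the growth rate of the infection there is at most of order $\log(N+t)/t$ after a time $t$. Thus network structure alone cannot cause a fast resurgence long after the first arrival. In Section III we deduce that a node has $O(\log^2N)$ waves. With a correction for the strength of the feedback, this covers both feedback laws of [3] as long as prevalences stay below one half, as well as threshold policies that protect the susceptibles of a node. In Section IV we construct networks that attain the order $\log^2N$.

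The first result is a differential Harnack inequality in the tradition of Li and Yau [10]. Its closest relative is Hamilton's upper bound on $t\,\partial_t\log u$ in terms of $\log(\sup u/u)$ for the heat equation [11]. These results and their versions on graphs [12] require curvature assumptions, which we do not make. For linear chains with $n$ states, Yao [13] proved that a phase-type density has logarithmic derivative at most $(n-1)/t$. Our proof applies an energy method in the style of Moser [14], with the Stroock–Varopoulos inequality [15], to the growth rates of the solution.

## II. A network SIR model with reciprocal contacts

Let $A\in\mathbb R_+^{n\times n}$ be an interaction matrix and $\gamma>0$ a recovery rate. The fractions $x_i,y_i,z_i$ of susceptible, infected and recovered individuals at node $i$ evolve according to

$$
\begin{cases}\dot x_i=-x_i\,h_i(y_i)\,F_i\\ \dot y_i=x_i\,h_i(y_i)\,F_i-\gamma y_i\\ \dot z_i=\gamma y_i\end{cases}
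\qquad F_i=\sum_jA_{ij}f_{ij}(y_i,y_j)\,y_j. \tag{1}
$$

The factor $h_i$ describes the protection of the susceptibles at $i$, and $f_{ij}$ the reduction of contacts between $i$ and $j$. We make the following assumptions.

- **(A1) Reciprocity.** There are population shares $p_i>0$, summing to one, with $p_iA_{ij}=p_jA_{ji}$. Moreover, $f_{ij}(a,b)=f_{ji}(b,a)$.
- **(A2) Monotone feedback.** The functions $h_i$ and $f_{ij}$ are $\mathcal C^1$, take values in $(0,1]$, and are nonincreasing in each argument. The map $b\mapsto b\,f_{ij}(a,b)$ is nondecreasing.
- **(A3) Feedback strength.** For some $\kappa\ge0$, $h_i(a)f_{ij}(a,a)\ge1-\kappa a$ for all $i,j$ and $a\in[0,1]$.

The classical network SIR model corresponds to $h_i=f_{ij}=1$ and $\kappa=0$. We fix any real $N\ge2$ such that

$$p_i\ge 1/N,\qquad \sum_jA_{ij}\le\gamma N\qquad\text{for all }i.\tag{2}$$

We write $\lambda_{\max}$ for the dominant eigenvalue of a nonnegative matrix and put

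$$R_0=\lambda_{\max}(A)/\gamma\le N,\qquad L=\log N+\kappa R_0 .$$

The *local reproduction number* of node $i$ is

$$R_i(t)=\frac{x_ih_i(y_i)F_i}{\gamma y_i}=1+\frac{\dot y_i}{\gamma y_i}.$$

For $n=1$ this is the reproduction number used in [3].

**Remark 1.** The two network feedbacks of [3] take $h_i=1$ and $f_{ij}(a,b)=(1-a)(1-b)$, either for all pairs or only for $i\ne j$, with $f_{ii}=1$ in the second case. Replace each factor $1-a$ by $1/(4a)$ when $a>1/2$. The resulting feedbacks are symmetric and satisfy (A2) and (A3) with $\kappa=2$. Hence, on reciprocal networks, our results apply to every solution of those models whose prevalences never exceed $1/2$.

Initial conditions are nonnegative, with $x_i+y_i+z_i=1$ and $x_i(0)>0$. These properties are preserved, each $x_i$ is nonincreasing, and

$$\gamma\int_0^\infty y_i\,dt\le1.\tag{3}$$

Connected components of the graph evolve independently and inherit (2) when $p$ is renormalized. We may therefore assume that the graph is connected and $y(0)\ne0$, so that all $y_i(t)$ are positive for $t>0$. In all proofs we rescale time so that $\gamma=1$.

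Vector inequalities and positive parts are entrywise, and $M_S$ denotes a principal submatrix of $M$. Given a time $t_1>0$, we freeze the susceptibles and set

$$\bar x=x(t_1),\qquad K=\operatorname{diag}(\bar x)A,\qquad H=K-I.\tag{4}$$

The matrix $H$ may be strongly unstable, since parts of the network may be untouched at time $t_1$. The first proposition shows that this instability is hardly felt at a node that was reached earlier.

**Proposition 1.** *Assume (A1)–(A3), (2) and $\gamma=1$. Let $y_k(t_0)\ge1/N$ and $t_1=t_0+D$, where $0<D\le N$. Then*

$$(e^{sH}\bar x)_k\le e^{27L}\qquad\text{for }0\le s\le D/4 .$$

*Proof.* By (A1), $K$ is self-adjoint for the inner product $\langle v,w\rangle=\sum_ip_iv_iw_i/\bar x_i$. In the associated norm, $|v_i|\le\sqrt N\|v\|$ and $\|\bar x\|\le1$. Let $\hat e$ be the nonnegative unit vector supported on $k$, and put $r=100L/D\ge1/N$. It suffices to prove

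$$\|e^{s(H-rI)}\hat e\|<2\qquad\text{for }0\le s\le D/4,\tag{5}$$

because then $(e^{sH}\bar x)_k=\hat e_k\langle e^{sH}\hat e,\bar x\rangle\le2\sqrt Ne^{25L}\le e^{27L}$.

Suppose that the norm in (5) first equals $2$ at some $s_0\le D/4$. Put $v=\frac12e^{s_0(H-rI)}\hat e$, a nonnegative unit vector. The norm has nonnegative derivative at $s_0$, so

$$\langle v,Kv\rangle=\sum_{i,j}p_iA_{ij}v_iv_j\ge1+r.\tag{6}$$

In particular $1+r\le R_0\le N$, which gives $D\ge1/N$. The number $\theta=1-r/(4R_0)$ then satisfies

$$\theta\ge3/4,\qquad\theta(1+r)\ge1,\qquad 1-5\kappa/D\ge\theta .$$

*Step 1: comparison.* Let $\xi$ be Lipschitz on a subinterval of $[t_0,t_1]$, with

$$0\le\xi_i\le5/D,\qquad\dot\xi\le\theta K\xi-\xi .\tag{7}$$

We claim that if $\xi\le y$ at the left endpoint, then $\xi\le y$ throughout. Suppose $y_i<\xi_i$ and put $b_j=\min\{y_j,\xi_j\}$. By (A2) and (A3),

$$h_i(y_i)f_{ij}(y_i,y_j)y_j\ge h_i(y_i)f_{ij}(y_i,b_j)b_j\ge\theta b_j .$$

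Since $x_i\ge\bar x_i$, we get $\frac d{dt}(\xi-y)^+\le K(\xi-y)^+$ almost everywhere. Gronwall's lemma proves the claim.

*Step 2: a supercritical set has been seeded.* Put $t_2=t_0+s_0/\theta\le t_0+D/3$. On $[t_0,t_2]$, the function

$$\xi(t)=N^{-3/2}e^{\theta(t-t_0)(H-rI)}\hat e$$

has entries at most $2/N$, satisfies (7), and starts below $y(t_0)$. Hence $y(t_2)\ge2N^{-3/2}v$.

Let $S=\{i:v_i\ge N^{-5/2}/4\}$. Setting the entries of $v$ outside $S$ to zero does not increase its norm. It lowers the sum in (6) by at most $2N\cdot\sqrt N\cdot N^{-5/2}/4\le r/2$. Thus $\lambda=\lambda_{\max}(K_S)$ lies in $[1+r/2,R_0]$.

Let $\phi\ge0$ be a corresponding eigenvector, extended by zero, with largest entry $1$. Then

$$\theta K\phi\ge(\lambda-r/4)\phi\ge(1+r/4)\phi,\qquad y(t_2)\ge\tfrac12N^{-4}\phi .$$

*Step 3: contradiction.* Step 1, applied on $[t_2,t_1]$, now gives

$$y(t)\ge\min\left\{\tfrac12N^{-4}e^{r(t-t_2)/4},\ 5/D\right\}\phi .$$

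We have $e^{rD/12}\ge N^{25/3}\ge10N^5$ and $5/D\le5N$. So the minimum equals $5/D$ during the last third of $[t_0,t_1]$. At a node where $\phi_i=1$ this gives $\int y_i\,dt\ge5/3$, contradicting (3). ∎

The second proposition converts a bound of this kind into a pointwise bound on the growth rate.

**Proposition 2.** *Assume (A1), (A2), (2) and $\gamma=1$. Let $t_1,\tau>0$ and $0<\delta\le1$. If $y_k(t_1+\tau)\ge1/N$, then*

$$\frac{\dot y_k}{y_k}(t_1+\tau)\le\frac{3\log(N/\delta)+16\log N}{\tau}+N\delta\,(e^{2\tau H}\bar x)_k .$$

*Proof.* Put

$$\mu=\frac{\log(N/\delta)}\tau,\qquad\eta=\frac{8\log N}\tau,\qquad\rho=3\mu+\eta .$$

For $t\ge t_1$ define

$$E(t)=\delta e^{(t-t_1+\tau)H}\bar x,\qquad d=\dot y-\rho y-E,\qquad g_i=\frac{\dot y_i}{y_i},\qquad u_i=\frac{d_i^+}{y_i},$$

and let $S=S(t)=\{i:d_i>0\}$.

*Step 1: the set $S$ is almost subcritical.* For $i\in S$ we have $E_i<\dot y_i\le N\bar x_i$. With $s=t-t_1+\tau\ge\tau$, it follows that

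$$e^{sH_S}\bar x_S\le(e^{sH}\bar x)_S\le(N/\delta)\,\bar x_S .$$

Since $\bar x_S$ is positive, $e^{sH_S}$ has spectral radius at most $N/\delta$. Therefore, whenever $S$ is nonempty,

$$\lambda_{\max}(K_S)\le1+\mu.\tag{8}$$

*Step 2: an inequality for $u$.* Put $\chi_i=x_ih_i(y_i)$ and $M_{ij}=\chi_iA_{ij}f_{ij}(y_i,y_j)$. Then $\dot y=My-y$ and $M\le K$.

Fix $i\in S$. Since $\dot y_i>0$, we have $\alpha_i:=-\dot\chi_i/\chi_i\ge0$. By (A2), the derivative of $bf_{ij}(a,b)$ in $a$ is nonpositive, and its derivative in $b$ lies in $[0,f_{ij}]$. Hence, for every $j$,

$$\frac d{dt}\big(f_{ij}y_j\big)\le f_{ij}\,(\dot y_j)^+\le f_{ij}\,(d_j^++\rho y_j+E_j).$$

Differentiating the equation for $y_i$ gives

$$\ddot y_i\le-\alpha_i(My)_i+\big(M(d^++\rho y+E)\big)_i-\dot y_i .$$

Now use $(My)_i\ge d_i$ and $\dot E\ge ME-E$ to obtain $\dot d_i\le-\alpha_id_i+(Md^+)_i-d_i$. Equivalently,

$$\dot u_i\le-\alpha_iu_i+\sum_jM_{ij}\frac{y_j}{y_i}(u_j-u_i),\qquad i\in S.\tag{9}$$

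*Step 3: an energy inequality.* Put $m_i=p_i/\chi_i$, so that $\dot m_i=\alpha_im_i$. By (A1), the matrix $B_{ij}=m_iM_{ij}$ is symmetric. Consider the $\mathcal C^1$ function

$$\Psi=\sum_im_iy_i^2u_i^4=\sum_im_iv_i^2,\qquad v_i=y_iu_i^2 .$$

When we differentiate and use (9), the terms containing $\alpha_i$ add up to $-3\sum_{i\in S}\alpha_im_iv_i^2\le0$. Dropping them and symmetrizing the double sum yields

$$\dot\Psi\le2\sum_ig_im_iv_i^2-2\sum_{i,j}B_{ij}y_iy_j(u_i-u_j)(u_i^3-u_j^3).$$

The case of the Stroock–Varopoulos inequality that we need follows from the identity

$$4(a-b)(a^3-b^3)-3(a^2-b^2)^2=(a-b)^4 .$$

Since $(By)_i=m_iy_i(1+g_i)$, we also have

$$\frac12\sum_{i,j}B_{ij}y_iy_j(u_i^2-u_j^2)^2=\sum_i(1+g_i)m_iv_i^2-v^{\top}Bv .$$

Combining the last three displays gives

$$\dot\Psi\le-\sum_ig_im_iv_i^2+3\,(v^{\top}Bv-\Psi).\tag{10}$$

The growth rates now appear with a negative sign, which is the key point of the proof.

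The vector $v$ is supported on $S$, and $M_S$ is self-adjoint for the weights $m_i$. By (8),

$$v^\top Bv\le\lambda_{\max}(M_S)\Psi\le(1+\mu)\Psi .$$

On $S$ we have $g_i\ge\rho+u_i$. Thus (10) implies

$$\dot\Psi\le-\eta\Psi-\sum_im_iy_i^2u_i^5 .$$

*Step 4: decay.* For $i\in S$ we have $y_i<\chi_iF_i\le N\chi_i$, so $\sum_{i\in S}m_iy_i^2\le N$. Hölder's inequality then gives

$$\dot\Psi\le-\eta\Psi-N^{-1/4}\Psi^{5/4}.$$

If $\Psi$ vanishes at some time, it stays zero. As long as it is positive, $\Phi=(\Psi/N)^{1/4}$ satisfies $\frac d{dt}\Phi^{-1}\ge(\eta\Phi^{-1}+1)/4$. Whatever the value of $\Psi(t_1)$, we conclude that

$$\Phi(t_1+\tau)\le\frac{\eta}{e^{\eta\tau/4}-1}=\frac\eta{N^2-1}.$$

At time $t_1+\tau$ we have $m_ky_k^2\ge N^{-3}$, and hence $u_k\le N\Phi\le\eta$. Therefore

$$g_k\le\rho+u_k+E_k/y_k\le3\mu+2\eta+NE_k,$$

which is the assertion. ∎

Together, the two propositions give the threshold theorem.

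**Theorem 1.** *Assume (A1)–(A3) and (2). For every solution of (1), every node $k$, and all times $0\le t_0<t$ with $y_k(t_0)\ge1/N$ and $y_k(t)\ge1/N$,*

$$R_k(t)\le1+1000\,\frac{\log\big(N+\gamma(t-t_0)\big)+\kappa R_0}{\gamma\,(t-t_0)} .$$

*Proof.* Let $T=t-t_0$. The hypotheses remain true when $N$ is replaced by $N+T$. So it suffices to show that $\dot y_k(t)/y_k(t)\le1000L/T$ when $T\le N$.

Take $t_1=t_0+8T/9$, $\tau=T/9$ and $\delta=N^{-2}e^{-27L}$. Since $2\tau=(t_1-t_0)/4$, Proposition 1 gives $N\delta(e^{2\tau H}\bar x)_k\le1/N$. Since $\log(N/\delta)\le30L$, Proposition 2 gives

$$\frac{\dot y_k(t)}{y_k(t)}\le\frac{106L}\tau+\frac1N\le\frac{954L+1}T\le\frac{1000L}T .\qquad∎$$

**Remark 2.** Nothing is assumed about the state of the rest of the network. New outbreaks may keep starting elsewhere, and the spectral reproduction number of [4] may stay far above one for an arbitrarily long time.

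The factor $\log N$ is needed even for $n=1$. Without feedback, if $A=2\gamma$ and $y(0)=1-x(0)=1/N$, then $1-x(t)\le2e^{\gamma t}/N$. The reproduction number therefore stays at least $3/2$ until $\gamma t=\log(N/8)$.

## III. Number of waves under smooth and threshold feedback

We say that node $k$ has at least $W$ *waves at resolution $1/N$* if there are times $s_0<t_1<s_1<\dots<t_W<s_W$ such that

$$y_k(t_l)\ge2\max\{y_k(s_{l-1}),\,y_k(s_l),\,1/N\},\qquad l=1,\dots,W.$$

Each wave infects at least a fraction $1/N$ of the node, so trivially $W\le N$. Reciprocity gives a much smaller bound.

**Theorem 2.** *Assume (A1)–(A3) and (2). For every solution of (1), every node has at most*

$$9000\,(\log N+\kappa R_0)\log N$$

*waves at resolution $1/N$. Without feedback, the bound is $9000\log^2N$.*

*Proof.* Let $U=\{t:y_k(t)\ge1/N\}$. We may assume that $U$ is nonempty, and we put $t_0=\min U$. The total upward variation $V$ of $\log\max\{y_k,1/N\}$ is at most $\int_U(\dot y_k/y_k)^+dt$.

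On $U$ we have $\dot y_k/y_k\le N^2$ by (2), and we also have the bound of Theorem 1. The latter is decreasing in $t-t_0$, and $U$ has measure at most $N$ by (3). Since $\log(N+s)\le2\log N$ for $s\le N$,

$$V\le\int_0^N\min\left\{N^2,\frac{2000L}s\right\}ds\le1+6000L\log N.\tag{11}$$

Each wave contributes at least $\log2$ to $V$, and the result follows. ∎

The same proof works with any fixed factor greater than one in place of two, with a different constant. Moreover, (11) does not depend on the derivatives of the feedback. It therefore passes to a network version of the threshold policy of [3], for which solutions may slide along a threshold.

**Corollary 1.** *Assume (A1) and (2), and let $f_{ij}=1$. For given $\bar y_i,\bar h_i\in(0,1)$, let $h_i(y)=1$ if $y<\bar y_i$ and $h_i(y)=\bar h_i$ otherwise. Along every Filippov solution of (1), every node has at most*

$$9000\left(\log N+\frac{R_0}{\min_i\bar y_i}\right)\log N$$

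*waves at resolution $1/N$.*

*Proof.* A Filippov solution satisfies (1) almost everywhere with $h_i(y_i)$ replaced by some $\eta_i(t)\in[\bar h_i,1]$, which equals $h_i(y_i)$ when $y_i\ne\bar y_i$.

Choose smooth nonincreasing functions $h_i^\varepsilon$ that agree with $h_i$ outside $[\bar y_i,\bar y_i+\varepsilon]$. They satisfy (A2) and (A3) with $\kappa=1/\min_i\bar y_i$. Let $(x^\varepsilon,y^\varepsilon,z^\varepsilon)$ be the corresponding solution with the same initial condition. By monotonicity,

$$(y_i-y_i^\varepsilon)\big(\eta_i-h_i^\varepsilon(y_i^\varepsilon)\big)\le\varepsilon .$$

The coefficient $x_iF_i$ is a nonnegative Lipschitz function of $(y,z)$. Hence $\Delta=|y-y^\varepsilon|^2+|z-z^\varepsilon|^2$ satisfies $\dot\Delta\le C(\Delta+\varepsilon)$, with $C$ independent of $\varepsilon$. Thus $y^\varepsilon\to y$ uniformly on bounded intervals. Upward variation is lower semicontinuous under this convergence, so (11) holds for $y$. ∎

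**Remark 3.** Without reciprocity, the trivial bound has the right order. Take $\gamma=1$, no feedback and $N=100n$. For $j<n$ let $A_{jj}=2$ and $A_{nj}=1/n$, and let all other entries vanish. Start with $z(0)=0$, small infected fractions at the nodes $j<n$, and $x_n(0)=1$.

Each node $j<n$ runs a scalar epidemic whose peak exceeds $(1-\log2)/2>0.15$. Since $x_n\ge1/e$, one time unit after each such peak we have $y_n\ge0.15/(e^2n)>2/N$. Choosing the initial infected fractions successively smaller separates these outbreaks as far as we wish, so that $y_n<1/N$ between them. Node $n$ then has at least $N/100-1$ waves.

The first $n-1$ nodes alone form a reciprocal network whose average prevalence has at least $n-1$ waves. So Theorem 2 does not extend from single nodes to averages over the network.

## IV. Networks with many waves

In this section we show that the order $\log^2N$ is attained without feedback. The network consists of about $\log N$ *clocks*, each acting on its own time scale. Every clock triggers about $\log N$ *gates* one after another, and every gate sends one pulse of infection to a common node.

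Take $\gamma=1$ and $z(0)=0$. At a node with $x_i(0)=1$, integrating (1) gives

$$\dot z_i=1-e^{-(Az)_i}-z_i.\tag{12}$$

A gate is a path of $\ell\ge4$ such nodes, governed by

$$
\dot z_j=1-e^{-(\mathcal Lz)_j}-z_j,\qquad
(\mathcal Lz)_j=\begin{cases}9z_{j-1}+z_{j+1}/100,&1\le j<\ell,\\ 10z_{\ell-1}+\delta(t),&j=\ell.\end{cases}\tag{13}
$$

Here $z_0(t)$ is an input and $\delta(t)$ is a small disturbance. The next result shows that the output of a gate is close to a step.

**Proposition 3.** *On $[0,T]$, let $z_0$ be continuous and nondecreasing with values in $[0,1/200]$, and let $\delta$ be continuous with values in $[0,\sigma]$. Put $\zeta=10^\ell z_0$. There is $\bar z\in[0.9,1]$, depending only on $\ell$, such that the solution of (13) starting from zero satisfies*

$$\bar z-\frac{50}{\zeta(t-s)}-30^\ell e^{-0.4s}\le z_\ell(t)\le\min\{\bar z,\zeta(t)\}+3\sigma$$

*for $0\le s\le t\le T$, with the convention $50/0=\infty$.*

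*Proof.* First take a constant input $z_0=b\le1/200$ and $\delta=0$. The map $G(z)=1-e^{-\mathcal Lz}$ is order preserving on $\mathbb R_+^\ell$. It is a contraction with constant $9/30+30/100=0.6$ in the norm $\max_j30^{\ell-j}|z_j|$. Let $z^*(b)$ be its fixed point, which is nondecreasing in $b$, and set $z_0^*(b)=b$ and $\bar z=z_\ell^*(1/200)$.

The vector $z_j=10^jb$ satisfies $G(z)\le z$. Therefore

$$z_\ell^*(b)\le\min\{\bar z,10^\ell b\}.\tag{14}$$

For a lower bound we use a subsolution of a type familiar from epidemic travelling waves [16]. Let $\psi(s)=s-3s^{3/2}$ and $z_j=\psi(10^jb)^+$ for $j\ge1$. With $s=10^jb$, substitution gives

$$s-2s^{3/2}\le(\mathcal Lz)_j\le s .$$

Since $1-e^{-u}\ge u-u^{3/2}$ for $u\ge0$, we have $G(z)\ge z$. Thus $z_j^*(b)\ge\psi(10^jb)$ for all $j\ge0$.

Suppose $10^\ell b\ge50$, and choose $J$ with $5\le10^Jb<50$. Then $3\le J<\ell$, and

$$z_{J-3}^*(b)\ge\min_{[0.005,\,0.05]}\psi>0.0039 .$$

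Iterating $z_{j+1}^*\ge1-e^{-9z_j^*}$ gives the successive lower bounds $0.034$, $0.26$ and $0.9$. Hence $z_j^*(b)\ge0.9$ for all $j\ge J$. In particular, $\bar z\ge0.9$.

For $j>J$, the differences $d_j=z_j^*(1/200)-z_j^*(b)\in[0,1]$ therefore satisfy

$$d_j\le e^{-8}\,(10d_{j-1}+d_{j+1}/100),\qquad d_{\ell+1}:=0 .$$

If $Q=\max_{j\ge J}10^{j-J}d_j$, this gives $10^{j-J}d_j\le Q/2$ for $j>J$. So $Q=d_J\le1$, and

$$z_\ell^*(b)\ge\bar z-10^{J-\ell}\ge\bar z-\frac{50}{10^\ell b}.\tag{15}$$

The resulting bound is trivial when $10^\ell b<50$.

Now return to (13), which is a cooperative system. On $[0,t]$ its solution lies below the equilibrium for the constant input $z_0(t)$ and the constant disturbance $\sigma$. That equilibrium is within $\sigma/0.4$ of $z^*(z_0(t))$ in the norm above. With (14), this proves the upper bound.

On $[t-s,t]$ the solution lies above the one that starts from zero at time $t-s$, with constant input $z_0(t-s)$ and no disturbance. The latter approaches its equilibrium at rate $0.4$, from a distance of at most $30^\ell$. With (15), this proves the lower bound. ∎

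**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $N$ there is a connected network without feedback that satisfies (A1), (2),*

$$\max_i\sum_jA_{ij}\le11\gamma\qquad\text{and}\qquad R_0<1,$$

*together with an initial condition for which some node has at least $c\log^2N$ waves at resolution $1/N$.*

*Proof.* Let $q=\lfloor(\log N)/125\rfloor$. All estimates below hold for $q$ large. Set

$$\varepsilon=e^{-12q},\qquad\sigma=\varepsilon^3,\qquad\omega=e^{-q},\qquad\ell=7q .$$

For $a=1,\dots,q$ and $b=1,\dots,\lfloor q/320\rfloor$, set

$$T_a=4^aq^4,\qquad c_a=\frac q{24T_a},\qquad w_a=\frac{80T_a}q,\qquad t_{ab}=T_a+4bw_a\le2T_a .$$

We work on $[0,T]$, where $T=3T_q\le e^{2q}$.

*Step 1: the network.* Clock $a$ is a path with nodes $0,\dots,q$. Its interaction matrix is $A^a=(1-3c_a)I+c_aP$, where $P$ is the adjacency matrix of the path. Define

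$$Z_a(t)=\int_0^te^{-3c_as}\big(e^{c_asP}\big)_{q0}\,ds .$$

The power series of $(e^{c_asP})_{q0}$ has nonnegative coefficients and begins with $(c_as)^q/q!$. So the integrand divided by $s^{q/2}$ is nondecreasing on $(0,4T_a]$. It follows that

$$\frac{\dot Z_a(t)}{Z_a(t)}\ge\frac q{2t}\ge\frac{10}{w_a}\quad\text{on }(0,4T_a],\qquad Z_a(T_a)\ge e^{-q/16}48^{-q}\ge e^{-4q}.\tag{16}$$

For the second bound we have estimated the integrand from below on $[T_a/2,T_a]$ by its value at $T_a/2$.

Gate $(a,b)$ is a path of $\ell$ nodes with the internal rates shown in (13). Its first node is infected by node $q$ of clock $a$ at rate $9\alpha_{ab}$, where

$$\alpha_{ab}=\frac{10^{-\ell}}{\varepsilon Z_a(t_{ab})}\le1 .$$

One further node $k$ is infected at rate $\omega$ by the last node of every gate.

Give the clock nodes weight $1$ and the first node of each gate weight $\sigma$. Along a gate, divide the weight by $900$ at each step, except the last, where we divide by $1000$. Give $k$ the weight of a last node multiplied by $\sigma$. Add the reverse rates $9\alpha_{ab}\sigma$ from gates to clocks, and $\omega\sigma$ from $k$ to gates.

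The normalized weights satisfy (A1) and $p_i\ge e^{-125q}\ge1/N$. The network is connected, and all row sums of $A$ are at most $11$. Moreover, $A$ is similar to the symmetric matrix with entries $\sqrt{A_{ij}A_{ji}}$. The row sums of that matrix are at most $1-c_a+9q\sqrt\sigma<1$ on clock $a$ and at most $0.7$ elsewhere. Hence $R_0<1$.

Initially, a fraction $\varepsilon$ of node $0$ of each clock is infected, and everyone else is susceptible.

*Step 2: the clocks are almost linear.* The gates exert a total force of infection of at most $\varepsilon^2$ on any clock node. The matrix $e^{t(A^a-I)}$ is nonnegative with row sums at most one. Thus, on a clock and up to time $T$,

$$y_i\le2\varepsilon,\qquad1-x_i\le4\varepsilon T,\qquad\|\dot y-(A^a-I)y\|_\infty\le9\varepsilon^2T .$$

By variation of constants, the recovered fraction at node $q$ of clock $a$ differs from $\varepsilon Z_a$ by at most $9\varepsilon^2T^3$.

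By (12), gate $(a,b)$ obeys (13). Its input is $\alpha_{ab}$ times this recovered fraction, which is nondecreasing and less than $1/200$. Its disturbance is $\omega\sigma z_k\le\sigma$. By (16), its rescaled input satisfies

$$\left|\zeta_{ab}(t)-\frac{Z_a(t)}{Z_a(t_{ab})}\right|\le9\varepsilon T^3e^{4q}\le9e^{-2q}.\tag{17}$$

*Step 3: the gates form a staircase.* Let $z^{ab}$ be the recovered fraction at the last node of gate $(a,b)$, and put

$$\theta_{ab}(t)=\exp\big(-10\min\{|t-t_{ab}|,T_a\}/w_a\big).$$

By (16), the ratio $Z_a(t)/Z_a(t_{ab})$ is at most $\theta_{ab}(t)$ before $t_{ab}$, and at least $1/\theta_{ab}(t)$ afterwards. Since $w_a\ge q^3$, a time shift of at most $2q^2$ changes $\theta_{ab}$ by a factor $1+o(1)$. Proposition 3 with $s=q^2$, together with (17), therefore gives

$$\big|z^{ab}(t')-\bar z\,\mathbf 1_{\{t>t_{ab}\}}\big|\le60\,\theta_{ab}(t)+e^{-q}\tag{18}$$

whenever $t\in[T_1,T]$, $|t-t_{ab}|\ge w_a$ and $t'\in[t-q,t]$.

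Call $t$ a *test time* if $t=T_a+jw_a\le3T_a$ for some $a$ and some odd $j\ge1$. Its distances to the times $t_{ab}$ are odd multiples of $w_a$, so

$$\sum_b\theta_{ab}(t)\le2\sum_{j\ge1}e^{-10j}+qe^{-q/8}.$$

For $a'\ne a$ we have $|t-t_{a'b}|\ge T_{a'}/4$, so $\theta_{a'b}(t)\le e^{-q/32}$.

Let $\Sigma=\sum_{a,b}z^{ab}$, and let $\nu(t)$ be the number of pairs $(a,b)$ with $t_{ab}<t$. Summing (18) over the fewer than $q^2$ gates gives

$$|\Sigma(t')-\bar z\nu(t)|\le0.006$$

for every test time $t$ and every $t'\in[t-q,t]$.

*Step 4: the waves.* By (12), $\dot z_k=1-e^{-\omega\Sigma}-z_k$. Since $\Sigma$ is nondecreasing,

$$(1-e^{-q})\big(1-e^{-\omega\Sigma(t-q)}\big)\le z_k(t)\le\omega\Sigma(t).$$

As $\Sigma\le q^2$, it follows that $|z_k(t)/\omega-\bar z\nu(t)|\le0.01$ at every test time.

Consequently, $z_k$ increases by at least $0.88\,\omega$ on $[t_{ab}-w_a,t_{ab}+w_a]$. It increases by at most $0.02\,\omega$ on each of the two adjacent intervals of the same length. Since $y_k=\dot z_k$, the middle interval contains a time with $y_k\ge0.44\,\omega/w_a\ge2/N$. Each adjacent interval contains a time with $y_k\le0.01\,\omega/w_a$.

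Take the former times as peaks, and minimize $y_k$ between consecutive peaks. This exhibits $q\lfloor q/320\rfloor\ge c\log^2N$ waves. ∎

## V. Conclusion

On reciprocal networks, the threshold behavior of the scalar SIR model survives at each node in a quantitative form. After the epidemic arrives, and at prevalences of at least $1/N$, the excess of the local reproduction number over one is bounded by the inverse of the elapsed time, up to a logarithmic factor and a feedback correction. Without feedback, the largest number of waves at a node is of order exactly $\log^2N$ under (2), against order $N$ when contacts may be one-way.

The constants have not been optimized and are too large for numerical use at realistic population sizes. We also do not know whether the correction $\kappa R_0$ is necessary, or whether similar bounds hold in models with a latent period.

## References

[1] W. O. Kermack and A. G. McKendrick, "A contribution to the mathematical theory of epidemics," *Proc. R. Soc. Lond. A*, vol. 115, 1927.

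[2] V. Capasso and G. Serio, "A generalization of the Kermack–McKendrick deterministic epidemic model," *Math. Biosci.*, vol. 42, 1978.

[3] M. Alutto, G. Como, and F. Fagnani, "On SIR epidemic models with feedback-controlled interactions and network effects," *Proc. IEEE CDC*, 2021; arXiv:2105.01538.

[4] W. Mei, S. Mohagheghi, S. Zampieri, and F. Bullo, "On the dynamics of deterministic epidemic propagation over networks," *Annu. Rev. Control*, vol. 44, 2017.

[5] M. Alutto, L. Cianfanelli, G. Como, and F. Fagnani, "Multiple peaks in network SIR epidemic models," *Proc. IEEE CDC*, 2022.

[6] M. Alutto, L. Cianfanelli, G. Como, and F. Fagnani, "On the dynamic behavior of the network SIR epidemic model," *IEEE Trans. Control Netw. Syst.*, vol. 12, 2025.

[7] M. Alutto, L. Cianfanelli, G. Como, and F. Fagnani, "Network behavioral-feedback SIR epidemic model," arXiv:2507.03852, 2025.

[8] L. Guan, D. Li, K. Wang, and K. Zhao, "On a class of nonlocal SIR models," *J. Math. Biol.*, vol. 78, 2019.

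[9] G. Capobianco, R. Cobiaga, B. Marrón, and W. Reartes, "Spatial constraints and multi-peak epidemic dynamics in random geometric metapopulation networks," arXiv:2611.36736, 2026.

[10] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.

[11] R. S. Hamilton, "A matrix Harnack estimate for the heat equation," *Comm. Anal. Geom.*, vol. 1, 1993.

[12] F. Bauer, P. Horn, Y. Lin, G. Lippner, D. Mangoubi, and S.-T. Yau, "Li–Yau inequality on graphs," *J. Differential Geom.*, vol. 99, 2015.

[13] R. Yao, "A proof of the steepest increase conjecture of a phase-type density," *Stoch. Models*, vol. 18, 2002.

[14] J. Moser, "A Harnack inequality for parabolic differential equations," *Comm. Pure Appl. Math.*, vol. 17, 1964.

[15] N. Th. Varopoulos, "Hardy–Littlewood theory for semigroups," *J. Funct. Anal.*, vol. 63, 1985.

[16] O. Diekmann, "Thresholds and travelling waves for the geographical spread of infection," *J. Math. Biol.*, vol. 6, 1978.
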